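\documentclass[envcountsame,leqno]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\CSL}{\mathcal{CSL}}
\newcommand{\CSMS}{\mathbf{CSMS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\clsr}{\leftleftarrows}
\newcommand{\impl}{\rightarrow}
\newcommand{\flt}{\vartriangleleft}
\newcommand{\fle}{\trianglelefteq}
\newcommand{\Bx}{\mathrm{Box}}

\title{Comparative concept similarity over Minspaces: Short Completeness Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Alenda, Olivetti and Schwind gave an axiomatisation and a tableau calculus for the logic $\CSL$ of comparative concept similarity over minspaces, with distances not required to be symmetric. We give a short, self-contained proof that their axiomatisation is sound and complete. The countermodel consists of finitely many formulas, ordered by the similarity connective itself. The conditions on models can then be read off the axioms, and no filtration is needed. We also give short proofs that their tableau procedure is complete, and that it terminates provided the older label is kept whenever two labels are identified. Soundness of the calculus requires a correction to one rule, which we supply.
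\end{abstract}

\section{Introduction}

The logic $\CSL$ is due to Sheremet, Tishkovsky, Wolter and Zakharyaschev \cite{STWZ}. It extends propositional logic by a connective $\clsr$ for comparing similarities: the concept $\mathit{Italian}\clsr\mathit{German}$, for example, collects the languages that resemble Italian more than German. An object belongs to $A\clsr B$ when its distance from $A$ is smaller than its distance from $B$. In a \emph{minspace} the distance from an object to a non-empty set is always attained. Over such spaces $\CSL$ is closely related to Lewis's logics of comparative possibility \cite{Lewis73}, and it can likewise be interpreted in \emph{preferential} models.

The main theorem of Alenda, Olivetti and Schwind \cite[Theorem 5]{AOS} states that a system $\CSMS$, with six axioms and one rule, is sound and complete for these models. Their proof lifts the comparison of formulas to a comparison of maximal consistent sets, by quantifying over the members of both sets. It must then verify the properties of the lifted relations and construct their minimal elements. This yields the Limit Assumption for definable sets only, and the step to arbitrary sets is asserted without proof. Lewis's method \cite[Chapter 6]{Lewis73} builds a canonical model from cuts of formulas and obtains a finite model by a subsequent filtration; see \cite{DG} for a recent version of the construction by cuts.

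In this paper we prove the theorem without lifting the comparison at all. Our objects are finitely many formulas, and $t$ is preferred to $u$ when $t\clsr u$ holds. Asymmetry, modularity and centering become instances of three axioms, and the full Limit Assumption follows from finiteness. The proof takes three short lemmas and uses no outside result except Lindenbaum's lemma.

The ingredients are classical. The ordering of formulas within a maximal consistent set comes from \cite{Lewis73}, and the argument of our Lemma \ref{lem:cover} also occurs in \cite[Lemma 13]{AOS}. Choosing one maximal consistent set for each of finitely many descriptions is a device used by Lewis in \cite{Lewis74}; his theorem there excludes axioms with nested modalities, such as axiom (6) below. That a possibility ordering of a finite algebra is determined by its atoms is familiar from possibility theory \cite{Dubois}.

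We then treat, independently, the second result of \cite{AOS}: a tableau procedure with blocking. There a blocked branch is repaired in three stages, and each stage is shown to preserve openness and the saturation obtained so far. We define a distance function directly on the blocked branch instead. For soundness we have to correct one rule, and for termination we specify that the older of two identified labels is kept.

\section{The logic $\CSL$ and its Axiomatisation}\label{sec:logic}

Formulas are given by $A,B ::= V_i \mid \neg A \mid A\sqcap B \mid A\clsr B$, with $\bot$, $\sqcup$ and $\impl$ as the usual abbreviations. A model $\M$ has a non-empty domain $\Delta$, assigns a set $V_i^\M\subseteq\Delta$ to each variable, and interprets $\neg$ and $\sqcap$ as complement and intersection. A formula $A$ is \emph{valid} in $\M$ if $A^\M=\Delta$, and \emph{satisfied} in $\M$ if $A^\M\neq\emptyset$.

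\begin{definition}[Minspace model]
A minspace model carries a function $d:\Delta\times\Delta\to\mathbb{R}^{\geq0}$ such that $d(x,y)=0$ iff $x=y$, and such that $d(w,X)=\min_{x\in X}d(w,x)$ exists for every $w$ and every non-empty $X\subseteq\Delta$. We put $d(w,\emptyset)=\infty$ and
\[(A\clsr B)^\M=\{w\mid d(w,A^\M)<d(w,B^\M)\}.\]
\end{definition}

\begin{definition}[Preferential model]
A preferential model carries, for each $w\in\Delta$, a relation $\prec_w$ on $\Delta$ which
\begin{itemize}
\item is \emph{modular}: if $x\prec_w y$, then for every $z$, $x\prec_w z$ or $z\prec_w y$;
\item is \emph{centered}: $w\prec_w x$ for every $x\neq w$;
\item satisfies the \emph{Limit Assumption}: every non-empty $X\subseteq\Delta$ has an element with no $\prec_w$-predecessor in $X$.
\end{itemize}
We put $(A\clsr B)^\M=\{w\mid \exists x\in A^\M\ \forall y\in B^\M\ x\prec_w y\}$.
\end{definition}

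The Limit Assumption for $\{x,y\}$ shows that $\prec_w$ is asymmetric. Every asymmetric modular relation $\prec$ on a finite set satisfies
\begin{equation}\tag{RK}\label{eq:rank}
x\prec y \iff h(x)<h(y),\qquad\text{where } h(x)=|\{z\mid z\prec x\}|.
\end{equation}
Indeed, if $x\not\prec y$, then by modularity each predecessor of $y$ is a predecessor of $x$. If $x\prec y$, then $y\not\prec x$, so the opposite inclusion holds, and $x$ shows that it is strict.

A minspace model becomes a preferential model if we let $x\prec_w y$ mean $d(w,x)<d(w,y)$. By \eqref{eq:rank}, a finite preferential model becomes a minspace model if we let $d(w,x)=|\{z\mid z\prec_w x\}|$. Neither passage changes the extension of any formula.

The system $\CSMS$ of \cite{AOS} adds the axioms and the rule of Fig.~\ref{fig:axioms} to classical propositional logic. We write $\vdash$ for derivability in it.

\begin{figure}[ht]
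\[
\begin{array}{l@{\qquad}l}
(1) & \neg(A\clsr B)\sqcup\neg(B\clsr A)\\[2pt]
(2) & (A\clsr B)\impl(A\clsr C)\sqcup(C\clsr B)\\[2pt]
(3) & A\sqcap\neg B\impl(A\clsr B)\\[2pt]
(4) & (A\clsr B)\impl\neg B\\[2pt]
(5) & (A\clsr B)\sqcap(A\clsr C)\impl(A\clsr(B\sqcup C))\\[2pt]
(6) & (A\clsr\bot)\impl\neg(\neg(A\clsr\bot)\clsr\bot)\\[2pt]
(Mon) & \text{from } \vdash A\impl B \text{ infer } \vdash(A\clsr C)\impl(B\clsr C)
\end{array}
\]
\caption{The system $\CSMS$.}\label{fig:axioms}
\end{figure}

\begin{theorem}[Soundness and completeness of $\CSMS$]\label{th:main}
For every formula $C$, we have $\vdash C$ iff $C$ is valid in all preferential models.
\end{theorem}

\begin{proof}[Soundness]
Fix an object $w$, and call $a\in A^\M$ a witness for $A\clsr B$ if $a\prec_w b$ for all $b\in B^\M$. Axiom (1) follows from asymmetry, (3) from centering, and (4) from the two together. For (2), let $a$ witness $A\clsr B$ but not $A\clsr C$. Then $a\not\prec_w c$ for some $c\in C^\M$, and $c$ witnesses $C\clsr B$ by modularity. For (5), name the two given witnesses $a,a'$ so that $a'\not\prec_w a$. By modularity $a$ precedes everything that $a'$ precedes, so it witnesses the conclusion. Axiom (6) holds because $(A\clsr\bot)^\M$ is $\emptyset$ if $A^\M=\emptyset$ and is $\Delta$ otherwise. Finally, $(Mon)$ preserves validity, since enlarging $A^\M$ loses no witness. \qed
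\end{proof}

For completeness we use maximal consistent sets of formulas (\emph{mcs} for short). By Lindenbaum's lemma every consistent set extends to one. For an mcs $w$, write
\[A\flt_w B \text{ iff } (A\clsr B)\in w,\qquad A\fle_w B \text{ iff } (B\clsr A)\notin w.\]
The relation $\fle_w$ is total by (1) and transitive by (2). It is thus a total preorder on formulas, with strict part $\flt_w$.

\begin{lemma}\label{lem:cover}
If $\vdash A\impl B_1\sqcup\dots\sqcup B_k$, where $k\geq1$, then $B_i\fle_w A$ for some $i$.
\end{lemma}

\begin{proof}
Let $B$ be the disjunction. If $A\flt_w B_i$ for all $i$, then $A\flt_w B$ by (5). Hence $B\flt_w B$ by $(Mon)$, contrary to (1). \qed
\end{proof}

Let $P(w)=\{A\mid A\flt_w\bot\}$ be the set of formulas that are \emph{possible} at $w$. Axiom (3) gives $w\subseteq P(w)$. The next lemma is the usual argument for $\mathbf{S5}$.

\begin{lemma}\label{lem:exist}
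Every $A\in P(w)$ belongs to an mcs $v$ with $P(v)=P(w)$.
\end{lemma}

\begin{proof}
The set $\{A\}\cup\{\neg B\mid B\notin P(w)\}$ is consistent. Otherwise $\vdash A\impl B_1\sqcup\dots\sqcup B_k$ with all $B_i\notin P(w)$, where we may take $k\geq1$ because $\bot\notin P(w)$. Lemma \ref{lem:cover} would then give $B_i\fle_w A\flt_w\bot$ for some $i$, a contradiction. So there is an mcs $v$ with $A\in v\subseteq P(w)$.

For any two mcs $x$ and $y$,
\[x\subseteq P(y)\quad\text{implies}\quad P(y)\subseteq P(x).\]
Indeed, if $B\in P(y)$, then by (6) the formula $\neg(B\clsr\bot)$ is not in $P(y)$, hence not in $x$, and so $B\in P(x)$. Applying this to $v\subseteq P(w)$ gives $P(w)\subseteq P(v)$. In particular $w\subseteq P(v)$, and a second application gives $P(v)\subseteq P(w)$. \qed
\end{proof}

Suppose now that $\not\vdash C$, and fix an mcs $z$ containing $\neg C$. Let $\Sigma$ be the set of subformulas of $C$. For each $X\subseteq\Sigma$, form the conjunction of the members of $X$ and the negations of the members of $\Sigma\setminus X$. We call these conjunctions \emph{types}. By propositional logic, every mcs contains exactly one type, and every $E\in\Sigma$ is equivalent to the disjunction of the types that imply it.

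\begin{definition}[Finite canonical model]\label{def:can}
Let $\Delta$ be the set of types in $P(z)$. For each $s\in\Delta$ choose, by Lemma \ref{lem:exist}, an mcs $w_s$ with $s\in w_s$ and $P(w_s)=P(z)$. Put $\|E\|=\{s\in\Delta\mid E\in w_s\}$, and define $\M$ on $\Delta$ by
\[t\prec_s u \text{ iff } (t\clsr u)\in w_s,\qquad V_i^\M=\|V_i\|.\]
\end{definition}

The domain is non-empty, since it contains the type that belongs to $z$. The relation $\prec_s$ is modular by (2). It is centered by (3), since $s\sqcap\neg t\in w_s$ for $t\neq s$. It satisfies the Limit Assumption because it is the strict part of a total preorder on a finite set. So $\M$ is a preferential model. Note that for $E\in\Sigma$ and $t\in\Delta$ we have $t\in\|E\|$ iff $\vdash t\impl E$, because $t$ implies either $E$ or $\neg E$.

\begin{lemma}\label{lem:truth}
$E^\M=\|E\|$ for every $E\in\Sigma$.
\end{lemma}

\begin{proof}
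We use induction on $E$. Variables and Boolean connectives are immediate, so let $E=A\clsr B$. Fix $s\in\Delta$ and write $\flt,\fle$ for the relations of $w_s$. Since $P(w_s)=P(z)$, a type $t$ is in $\Delta$ iff $t\flt\bot$.

Let $a$ be a $\fle$-least member of $\|A\|\cup\{\bot\}$. We claim that $A\fle a\fle A$. The first inequality is Lemma \ref{lem:cover} applied to $\vdash a\impl A$. For the second, $A$ implies the disjunction of $\bot$ and the types that imply $A$. By the same lemma, $t\fle A$ for one of these disjuncts $t$. Either $t\in\|A\|$ or $\bot\fle t$, and in both cases $a\fle t\fle A$.

In the same way $B\fle b\fle B$, where $b$ is a least member of $\|B\|\cup\{\bot\}$. Hence $A\flt B$ iff $a\flt b$. All members of $\Delta$ lie strictly below $\bot$, so $a\flt b$ iff some member of $\|A\|$ lies strictly below every member of $\|B\|$. By the induction hypothesis, this says that $s\in(A\clsr B)^\M$. \qed
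\end{proof}

\begin{proof}[Completeness]
The type that belongs to $z$ is in $\Delta$ and implies $\neg C$. By Lemma \ref{lem:truth} it lies outside $C^\M$, so $C$ is not valid in $\M$. \qed
\end{proof}

This proves Theorem \ref{th:main}. The model $\M$ is finite, and axiom (4) was never used in the completeness proof. With the two passages between models described above, we obtain:

\begin{corollary}
$\CSMS$ is sound and complete for minspace models. An underivable formula with $n$ subformulas fails in such a model with at most $2^n$ objects. Axiom (4) is derivable from the rest of the system.
\end{corollary}

\section{The Tableaux Calculus}\label{sec:tableau}

The calculus of \cite{AOS} works with \emph{tableau sets}. These consist of expressions $y<_x z$ and $x:F$, where $x,y,z$ are labels and $F$ has one of the forms $A$, $(\neg)\Box\neg A$ or $(\neg)\Box_y\neg A$, for a formula $A$. Labels stand for objects of a preferential model, and $<_x$ stands for $\prec_x$. The expression $x:A$ says that $x\in A^\M$, the expression $x:\Box\neg A$ says that $A^\M=\emptyset$, and $z:\Box_x\neg A$ says that no $\prec_x$-predecessor of $z$ is in $A^\M$. A tableau set is \emph{satisfiable} if some assignment of objects to its labels, in some preferential model, makes all its members true.

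A \emph{tableau for $C$} is a tree of tableau sets with root $\{x:C\}$, grown by the rules of Fig.~\ref{fig:rules}. A rule applies to a set $\Gamma$ containing its premises. It produces one child for each alternative, by adding the listed expressions to $\Gamma$ or, in the last case, by identifying two labels throughout $\Gamma$.

\begin{figure}[ht]
\centering\small
$\begin{array}{l@{\quad}l@{\quad}l}
\text{Rule} & \text{Premises} & \text{Alternatives}\\ \hline
(T\sqcap) & x:A\sqcap B & x:A,\ x:B\\[2pt]
(F\sqcap) & x:\neg(A\sqcap B) & x:\neg A\ \mid\ x:\neg B\\[2pt]
(NEG) & x:\neg\neg A & x:A\\[2pt]
(T{\clsr}) & x:A\clsr B & x:\neg\Box\neg A,\ y:\neg B\ \mid\ y:B,\ y:\neg\Box_x\neg A\\[2pt]
(F1{\clsr}) & x:\neg(A\clsr B) & x:\Box\neg A\ \mid\ x:B\ \mid\ x:\neg A,\ x:\neg B\\[2pt]
(F2{\clsr})^* & x:\neg(A\clsr B),\, x:\neg A,\, x:\neg B & x:\Box\neg A\ \mid\ y:B,\ y:\Box_x\neg A\\[2pt]
(T\Box_x) & z:\Box_x\neg A,\ y<_x z & y:\neg A,\ y:\Box_x\neg A\\[2pt]
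(F1\Box_x) & z:\neg\Box_x\neg A & x:\neg A\ \mid\ x:A\\[2pt]
(F2\Box_x)^* & z:\neg\Box_x\neg A,\ x:\neg A & y<_x z,\ y:A,\ y:\Box_x\neg A\\[2pt]
(T\Box) & x:\Box\neg A & y:\neg A,\ y:\Box\neg A\\[2pt]
(F\Box)^* & x:\neg\Box\neg A & y:A\\[2pt]
(Mod) & z<_x u & z<_x y\ \mid\ y<_x u\\[2pt]
(Cent) & x,y \text{ distinct labels of }\Gamma & x<_x y\ \mid\ \text{identify } x \text{ and } y
\end{array}$
\caption{The tableau rules. In the starred (\emph{dynamic}) rules $y$ is a new label. In the other (\emph{static}) rules it is a label of $\Gamma$.}\label{fig:rules}
\end{figure}

\begin{definition}[Closed set]
A tableau set is \emph{closed} if it contains $x:\bot$, or $x:\neg\Box_x\neg A$, or both $x:F$ and $x:\neg F$, or both $y<_x z$ and $z<_x y$. Otherwise it is \emph{open}. A tableau is closed if all its leaves are closed.
\end{definition}

\begin{remark}\label{rem:fix}
The alternative $x:\Box\neg A$ of $(F2{\clsr})$ is absent from the arXiv version of \cite{AOS}, and without it the calculus is unsound. Start from $x:\neg(\bot\clsr\bot)$. The rule $(F1{\clsr})$ gives either $x:\bot$, or else $x:\neg\bot$, directly or through $(T\Box)$. In the latter case the uncorrected $(F2{\clsr})$ adds $y:\bot$. So a satisfiable formula has a closed tableau. The correction matters only for soundness: Theorems \ref{th:term} and \ref{th:tabcomp} hold, with the same proofs, for both forms of the rule.
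\end{remark}

\begin{theorem}[Soundness of the corrected calculus]\label{th:tabsound}
If $C$ is satisfied in a preferential model, then no tableau for $C$ is closed.
\end{theorem}

\begin{proof}
By asymmetry and centering, closed sets are unsatisfiable. It remains to see that each rule, applied to a satisfiable set, has a satisfiable alternative. For $(F1{\clsr})$ this is the validity of axiom (3). For $(T\Box_x)$ use transitivity of $\prec_x$, which follows from modularity and asymmetry. For $(F2\Box_x)$ take $y$ minimal among the predecessors of $z$ in $A^\M$, and use transitivity again. For $(F2{\clsr})$ the first alternative holds if $A^\M=\emptyset$. Otherwise let $a$ be $\prec_x$-minimal in $A^\M$. Some $y\in B^\M$ has $a\not\prec_x y$. By modularity every predecessor of $y$ precedes $a$, and so lies outside $A^\M$. The other rules restate the definitions. \qed
\end{proof}

\section{Termination and Completeness of the Calculus}

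Write $x\sqsubset y$ if $x$ is \emph{older} than $y$, that is, if it was introduced earlier on the branch. Labels are never reused, so $\sqsubset$ is a well-order. When $(Cent)$ identifies two labels, \emph{we keep the older one}; this requirement is not stated in \cite{AOS}. For the current set $\Gamma$, and with $A$ ranging over formulas of $\CSL$, let
\[\Pi(x)=\{A\mid x:A\in\Gamma\},\qquad \Bx_x(z)=\{A\mid z:\Box_x\neg A\in\Gamma\}.\]
A label $x$ is \emph{blocked} if $\Pi(x)\subseteq\Pi(u)$ for some label $u\sqsubset x$ of $\Gamma$. The restrictions of \cite{AOS} can be stated as follows.

\begin{definition}[Rule restrictions]\label{def:block}
\begin{description}
\item[(R1)] No rule is applied if one of its alternatives is already contained in $\Gamma$. For a dynamic rule, any label of $\Gamma$ may stand for $y$ in this test.
\item[(R2)] $(F2{\clsr})$ and $(F2\Box_x)$ are not applied if $x$ is blocked.
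\item[(R3)] $(F2\Box_x)$ is not applied to $z:\neg\Box_x\neg A$ if there is $v\sqsubset z$ with $v:\neg\Box_x\neg A\in\Gamma$ and $\Bx_x(z)\subseteq\Bx_x(v)$.
\end{description}
A set is \emph{finished} if no rule can be applied to it under these restrictions.
\end{definition}

The procedure of \cite{AOS} also prescribes an order of rule applications. Our proofs work for every order.

\begin{theorem}[Termination]\label{th:term}
A tableau for $C$ that respects (R1)--(R3), and keeps the older label at each identification, is finite.
\end{theorem}

\begin{proof}
By K\"onig's lemma we need only consider one branch. Every formula of $\CSL$ on it is a subformula of $C$ or the negation of one. A static step either removes a label or adds a new expression over the existing labels, so it suffices to show that there are finitely many dynamic steps. An expression, once added, persists, except that its labels may be renamed to older ones. In particular, by (R1), $(F\Box)$ is applied at most once for each $A$.

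Give an application of $(F2{\clsr})$ the colour $(A,B,\Pi(x))$, and an application of $(F2\Box_x)$ the colour $(A,\Pi(x),\Bx_x(z))$, computed just before the step. There are finitely many colours. Consider two applications of one rule with the same colour, the first at $x$ (and $z$) and the second at $x'$ (and $z'$). Let $\bar x\sqsubseteq x$ and $\bar z\sqsubseteq z$ be the names of $x$ and $z$ at the time of the second. At that time $\Pi(x')\subseteq\Pi(\bar x)$, so $x'\sqsubseteq\bar x$ by (R2).

For $(F2{\clsr})$, (R1) excludes $x'=\bar x$, and so $x'\sqsubset x$. For $(F2\Box_x)$, either $x'\sqsubset x$ or $x'=\bar x=x$. In the latter case $\bar z:\neg\Box_x\neg A$ is present and $\Bx_x(z')\subseteq\Bx_x(\bar z)$. Then $z'\sqsubseteq\bar z$ by (R3) and $z'\neq\bar z$ by (R1), so $z'\sqsubset z$.

Within one colour, therefore, the label $x$ strictly decreases, or the pair $(x,z)$ strictly decreases lexicographically. Each colour thus occurs finitely often. \qed
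\end{proof}

Now let $\Gamma$ be finite, open and finished. We write an expression on its own to assert that it belongs to $\Gamma$. By (R1), $\Gamma$ contains an alternative of every instance of a static rule, or of $(F\Box)$, whose premises it contains.

\begin{lemma}\label{lem:rank}
For every unblocked label $u$ there is a function $r_u$ from the labels of $\Gamma$ to $\mathbb{N}$ such that:
\begin{description}
\item[(a)] if $z:\Box_u\neg A$ and $r_u(y)<r_u(z)$, then $y:\neg A$;
\item[(b)] if $z:\neg\Box_u\neg A$, then $y:A$ for some $y$ with $r_u(y)<r_u(z)$.
\end{description}
\end{lemma}

\begin{proof}
The relation $<_u$ is modular by $(Mod)$ and asymmetric by openness. Let $h$ be its rank function \eqref{eq:rank}. By $(Cent)$, $h(z)=0$ iff $z=u$. Define $r_u(u)=0$ and
\[r_u(z)=\max\{h(v)\mid \Bx_u(z)\subseteq\Bx_u(v)\}\qquad\text{for }z\neq u.\]
Then $h\leq r_u$. Moreover,
\begin{equation}\tag{$*$}\label{eq:star}
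\text{if } z:\Box_u\neg A \text{ and } h(y)<r_u(z), \text{ then } y:\neg A.
\end{equation}
Indeed, here $z\neq u$, and a label $v$ attaining the maximum has $v:\Box_u\neg A$ and $y<_u v$, so $(T\Box_u)$ applies. This proves (a).

For (b), openness gives $z\neq u$. If $u:A$, take $y=u$. Otherwise $u:\neg A$ by $(F1\Box_u)$. Let $v$ be the oldest label with $v:\neg\Box_u\neg A$ and $\Bx_u(z)\subseteq\Bx_u(v)$; there is one, since $z$ qualifies. Neither (R2) nor (R3) prevents $(F2\Box_u)$ at $v$, so (R1) does. Hence there is $y<_u v$ with $y:A$ and $y:\Box_u\neg A$. By openness $y:\neg A$ is absent, so \eqref{eq:star}, with $y$ in place of $z$, gives $r_u(y)\leq h(y)$. Thus $r_u(y)\leq h(y)<h(v)\leq r_u(z)$. \qed
\end{proof}

\begin{theorem}[Completeness under blocking]\label{th:tabcomp}
Let $\Gamma$ be finite, open and finished. There is a minspace model $\M$ on the labels of $\Gamma$ such that, for every formula $E$ of $\CSL$, $x:E\in\Gamma$ implies $x\in E^\M$.
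\end{theorem}

\begin{proof}
For each label $x$, let $u(x)$ be the oldest label $u$ with $\Pi(x)\subseteq\Pi(u)$. It is unblocked. Put $V_i^\M=\{x\mid x:V_i\}$ and
\[d(x,x)=0,\qquad d(x,y)=1+r_{u(x)}(y)\quad\text{for }y\neq x.\]
The domain is finite, so this is a minspace model. We show by induction on $E$ that $x:E$ implies $x\in E^\M$, and that $x:\neg E$ implies $x\notin E^\M$. Openness deals with variables, and $(T\sqcap)$, $(F\sqcap)$, $(NEG)$ with the Boolean connectives. Let $E=A\clsr B$ and $u=u(x)$.

Suppose that $x:A\clsr B$, so that also $u:A\clsr B$. By openness, $(T{\clsr})$ with $y=x$ gives $x:\neg\Box\neg A$ and $x:\neg B$. Hence $A^\M\neq\emptyset$ by $(F\Box)$, and $x\notin B^\M$. If $B^\M=\emptyset$ we are done. Otherwise let $z\in B^\M$ be nearest to $x$. Then $z\neq x$ and $z:\neg B$ is absent, so $(T{\clsr})$ at $u$ gives $z:\neg\Box_u\neg A$. Lemma \ref{lem:rank}(b) provides $y\in A^\M$ with
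\[d(x,y)\leq1+r_u(y)<1+r_u(z)=d(x,z).\]
Thus $x\in E^\M$.

Suppose that $x:\neg(A\clsr B)$. We must show $d(x,B^\M)\leq d(x,A^\M)$, so we may assume $A^\M\neq\emptyset$ and $x\notin B^\M$. Then $x:B$ is absent and, by $(T\Box)$, no label carries $\Box\neg A$. So $(F1{\clsr})$ gives $x:\neg A$ and $x:\neg B$. The unblocked label $u$ therefore carries all three premises of $(F2{\clsr})$, and there is $z$ with $z:B$ and $z:\Box_u\neg A$. For any $y\in A^\M$ the expression $y:\neg A$ is absent. Hence $y\neq x$ and, by Lemma \ref{lem:rank}(a),
\[d(x,z)\leq1+r_u(z)\leq1+r_u(y)=d(x,y).\]
Since $z\in B^\M$, we conclude that $x\notin E^\M$. \qed
\end{proof}

Theorems \ref{th:tabsound}, \ref{th:term} and \ref{th:tabcomp} together give the decision procedure.

\begin{corollary}
Expand $\{x:C\}$ as far as possible by the rules of Fig.~\ref{fig:rules}, in any order, respecting (R1)--(R3) and keeping the older label at each identification. The process stops. The resulting tableau has an open leaf iff $C$ is satisfied in a preferential model, and also iff $C$ is satisfied in a minspace model.
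\end{corollary}

\section{Conclusion}

Both completeness proofs construct a finite model in a single step. For the axiomatisation, the comparison of formulas is restricted to the possible types. For the calculus, the function $r_u$ lets existing labels serve as the witnesses that (R3) prevented the procedure from creating, and a blocked label takes its distances from an unblocked one.

Other calculi for $\CSL$ over minspaces appear in \cite{AOST}, and hypersequent calculi for Lewis's logics with uniformity in \cite{GLOP}. Satisfiability is known to be EXPTIME-complete \cite{STWZ}; see \cite{FH} for the corresponding result on conditional logics. We make no claim about running time, and in particular our termination proof does not establish the NEXPTIME estimate given for the procedure in \cite{AOS}. Symmetric minspaces are not covered, since our constructions choose the distances from different objects independently. Neither are spaces in which distances to sets need not be attained; for these see \cite{SWZ}.

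\end{document}
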